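# Bounded Sinograms, Besov Spaces, and the Null Space of the Back-Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

A function on a bounded domain of $\mathbb R^d$ can be the back-projection of many different sinograms, because the back-projection operator has a large null space. This null space is usually factored out. We ask whether it can instead be used to make the sinogram bounded when the inversion formula fails to do so. We answer by determining all Besov spaces $B^s_{p,q}$, $1\le p,q\le\infty$, whose members are locally back-projections of bounded functions. The critical order is $s=d-1+1/p$. At that order, a bounded sinogram can be selected by a continuous linear rule only if $q=1$. Yet one exists for every $q$ if $1<p<\infty$, and also if $p=\infty$ and $d\ge3$. The plane is exceptional: there, for $p=\infty$, the answer is positive exactly when $q<\infty$. By duality, we obtain all Besov stability estimates for the Radon transform with $L_1$ data. Finally, we derive the exact Besov regularity that guarantees a ReLU representation with a bounded weight density, together with endpoint inequalities for the sliced Wasserstein distance.

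## 1 Introduction

An infinite-width ReLU network is a superposition of ridges,
$$f(x)=\int(\xi\cdot x-t)_+\,g(t,\xi)\,dt\,d\xi ,$$
with a weight density $g$ on $\mathbb R\times\mathbb S^{d-1}$ (Bach, 2017). Its Laplacian is the back-projection $\mathrm R^*g$, where $\mathrm R$ is the Radon transform. Finding the weights of a given function therefore amounts to inverting $\mathrm R^*$ (Ongie et al., 2020; Parhi and Nowak, 2021).

Unser (2022) stressed that this inversion is delicate because $\mathrm R^*$ is far from injective. To a dual pair $(\mathcal X,\mathcal X')$ of Radon-domain Banach spaces, he associated the completion $\mathcal Y$ of the test functions in the norm $\|\mathrm R\varphi\|_{\mathcal X}$. He showed that $\mathrm R^*$ becomes an isomorphism onto $\mathcal Y'$ once its null space is removed. If the Radon-compatible subspace is complemented, a linear projector performs the removal and singles out the filtered projection of $f$ as its representer.

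One of the pairs in that framework is $(L_1,L_\infty)$. It describes networks with a bounded weight density, which form the target class of random-feature methods (Rahimi and Recht, 2008). Now, a network usually has to match its target only on a bounded set $\Omega$. We are then free to add to $g$ any function whose back-projection vanishes on $\Omega$. This suggests the following question.

> Can the null space be put to use? Are there classes of functions that all have bounded representers on $\Omega$, although no linear formula produces them?

We show that there are, and we identify all of them in the Besov scale. Our contributions are as follows.

- The classification of the Besov spaces that consist locally of back-projections of bounded functions, and of those for which the representer can be chosen linearly.
- The equivalent classification of stability estimates with $L_1$ data. For instance, $\|\varphi\|_{H^{1/2-d}}\le C\|\mathrm R\varphi\|_{L_1}$ for $\varphi$ supported in $\Omega$, and the order is optimal.
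- The analysis of an endpoint at which the plane differs from all higher dimensions. It rests on a rigidity property of sinograms that are concentrated near a curve.
- Sharp conditions for ReLU representations with bounded weights.

Section 2 fixes the notation. Section 3 states the main result (Theorem 2), reduces it to a Euclidean problem, and relates it to earlier work. Sections 4 and 5 prove the endpoint estimates. Section 6 treats linear formulas and counterexamples, and Section 7 contains the applications.

## 2 Mathematical Preliminaries

### 2.1 Notations

Throughout, $d\ge2$ and $\Omega\subset\mathbb R^d$ is nonempty, bounded, and open. Function spaces are real, and $p'$ is the conjugate of $p$. We set $\hat f(\omega)=\int f(x)e^{-\mathrm i\omega\cdot x}dx$ and call $\operatorname{supp}\hat f$ the spectrum of $f$. Cubes are axis-parallel. The constants in $\lesssim$ may depend on $d$, $\Omega$, the Besov indices, and fixed auxiliary functions.

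Let $\theta$ be smooth and radial, with $\theta=1$ for $|\omega|\le1$ and $\theta=0$ for $|\omega|\ge2$. Let $\mathrm P_0$ and $\mathrm P_j$, $j\ge1$, have the frequency responses $\theta(\omega)$ and $\theta(2^{-j}\omega)-\theta(2^{1-j}\omega)$. The space $B^s_{p,q}=B^s_{p,q}(\mathbb R^d)$ is normed by
$$\|f\|_{B^s_{p,q}}=\big\|(2^{js}\|\mathrm P_jf\|_p)_{j\ge0}\big\|_{\ell_q}.$$
For $1\le p,q\le\infty$, one has (Bahouri et al., 2011, Proposition 2.76)
$$|\langle f,\varphi\rangle|\lesssim\|f\|_{B^s_{p,q}}\|\varphi\|_{B^{-s}_{p',q'}},\qquad \|\varphi\|_{B^{-s}_{p',q'}}\lesssim\sup\{\langle f,\varphi\rangle: f\in\mathcal S,\ \|f\|_{B^s_{p,q}}\le1\}.\tag{1}$$

### 2.2 Radon Transform

The Radon transform and the back-projection are
$$\mathrm R\varphi(t,\xi)=\int_{\xi\cdot x=t}\varphi,\qquad \mathrm R^*g(x)=\int_{\mathbb S^{d-1}}g(\xi\cdot x,\xi)\,d\xi .$$
They are mutually adjoint, and are bounded on $L_1$ and $L_\infty$, respectively. On $\mathcal S(\mathbb R^d)$ we have $\mathrm R^*\mathrm K_{\rm rad}\mathrm R=\mathrm{Id}$, where the filter $\mathrm K_{\rm rad}$ acts along $t$ with frequency response $\frac12(2\pi)^{1-d}|\tau|^{d-1}$ (Helgason, 2011).

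We shall mostly index hyperplanes by slope and intercept. For $x=(x',x_d)$ and $(a,b)\in\mathbb R^{d-1}\times\mathbb R$, let
$$\mathrm T\varphi(a,b)=\int\varphi(x',b-a\cdot x')\,dx',\quad\text{so that}\quad\int\mathrm T\varphi(a,b)e^{-\mathrm i\tau b}db=\hat\varphi(\tau a,\tau).\tag{2}$$
Put $\langle a\rangle=(1+|a|^2)^{1/2}$, $\xi=(a,1)/\langle a\rangle$, and $t=b/\langle a\rangle$. Then $\mathrm R\varphi=\langle a\rangle\mathrm T\varphi$ and $dt\,d\xi=\langle a\rangle^{-d-1}da\,db$. Hence,
$$\|\mathrm R\varphi\|_1=2\|\langle a\rangle^{-d}\mathrm T\varphi\|_1,\qquad\langle g,\mathrm R\varphi\rangle=\langle\tilde g,\mathrm T\varphi\rangle,\tag{3}$$
where $\tilde g(a,b)=\langle a\rangle^{-d}\big(g(t,\xi)+g(-t,-\xi)\big)$.

## 3 Back-Projections of Bounded Functions

### 3.1 Main Result

**Definition 1.** Let $s\in\mathbb R$, $1\le p,q\le\infty$, and $s_p=d-1+1/p$. The triple $(s,p,q)$ is *admissible* if $s>s_p$, or if $s=s_p$ and one of the following holds:

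- (a) $1<p<\infty$;
- (b) $p=\infty$ and $d\ge3$;
- (c) $p=\infty$, $d=2$, and $q<\infty$;
- (d) $p=q=1$.

**Theorem 2 (Bounded Representers).** *The following statements are equivalent.*

1. *Every $f\in B^s_{p,q}$ coincides on $\Omega$ with $\mathrm R^*g$ for some $g\in L_\infty(\mathbb R\times\mathbb S^{d-1})$.*
2. *For all $\varphi\in C_c^\infty(\Omega)$, one has $\|\varphi\|_{B^{-s}_{p',q'}}\lesssim\|\mathrm R\varphi\|_1$.*
3. *The triple $(s,p,q)$ is admissible.*

*In that case, one can take $\|g\|_\infty\lesssim\|f\|_{B^s_{p,q}}$. The map $f\mapsto g$ can be chosen bounded and linear if and only if $s>s_p$, or $s=s_p$ and $q=1$.*

The first two items are dual. If Item 2 holds, then by (1) the functional $\mathrm R\varphi\mapsto\langle f,\varphi\rangle$ is well defined and bounded on a subspace of $L_1$. A Hahn–Banach extension is the required $g$. If Item 1 holds, then the functionals $f\mapsto\langle f,\varphi\rangle$ with $\|\mathrm R\varphi\|_1\le1$ are pointwise bounded. The uniform boundedness principle and (1) give Item 2.

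The existence of representers, linear or not, passes to smaller domains and is preserved by translations and dilations. We may therefore take $\Omega$ to be the unit ball for the positive results, and assume $\Omega\supset[-2,2]^d$ for the negative ones. Cases (a) and (b) are proved in Section 4, and Case (c) in Section 5. All remaining assertions follow from Propositions 8–10.

### 3.2 Reduction to Conic Functions

We call $G\in\mathcal S(\mathbb R^{d-1}\times\mathbb R)$ *$\sigma$-conic* if its spectrum lies in $\{(\eta,\tau):|\eta|\le|\tau|+\sigma\}$.

Let $c_0=1/(8\sqrt d)$. We fix even functions $\psi,\Phi\in\mathcal S(\mathbb R)$ such that

- $\hat\psi$ is supported in $\{c_0\le|\tau|\le3\}$ and equals $1$ on $\{2c_0\le|\tau|\le2\}$;
- $\hat\Phi$ is supported in $[-4,4]$ and equals $1$ on $[-3,3]$.

Set $\psi_j=2^j\psi(2^j\cdot)$ and $\Phi_j=2^j\Phi(2^j\cdot)$. The back-projection at level $j$ is
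$$\mathrm X_jG(x)=\iint\psi_j(a\cdot x'+x_d-b)\,G(a,b)\,da\,db .$$
Norms of $\mathrm X_jG$ are always taken on the cylinder $\Sigma=\{x:|x'|\le2\}$. We have $\|\mathrm X_jG\|_1\lesssim\|G\|_1$ and $\mathrm X_jG=\mathrm X_j(\Phi_j*_bG)$, where $*_b$ is the convolution along $b$.

**Lemma 3 (Reduction).** *Let $\varphi$ be smooth and supported in the unit ball. There are $1$-conic functions $G^1,\dots,G^d$ with $\|G^i\|_1\lesssim\|\mathrm R\varphi\|_1$ such that, for $1\le p\le\infty$ and $j\ge1$,*
$$\|\mathrm P_0\varphi\|_{p'}\lesssim\|\mathrm R\varphi\|_1,\qquad 2^{-js_p}\|\mathrm P_j\varphi\|_{p'}\lesssim\sum_{i=1}^d2^{-j/p}\|\mathrm X_jG^i\|_{p'}.$$

**Proof.** Let $\chi\in\mathcal S(\mathbb R^{d-1})$ be positive for $|a|\le2\sqrt d$ and have its spectrum in $\{|\eta|\le c_0\}$. Put $G=G^d=\chi(a)\mathrm T\varphi(a,b)$. This is a Schwartz function, because $\mathrm T\varphi$ has bounded derivatives and vanishes for $|b|>\langle a\rangle$. By (3), $\|G\|_1\lesssim\|\mathrm R\varphi\|_1$. The spectrum of $a\mapsto\hat\varphi(\tau a,\tau)$ lies in $\{|\eta|\le|\tau|\}$, so $G$ is $c_0$-conic by (2).

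For every $x\in\mathbb R^d$,
$$2\pi\,\mathrm X_jG(x)=\int\hat\psi(2^{-j}\tau)\hat G(-\tau x',\tau)e^{\mathrm i\tau x_d}d\tau=\iint\hat\psi(2^{-j}\tau)\chi(a)\hat\varphi(\tau a,\tau)e^{\mathrm i\tau(a\cdot x'+x_d)}da\,d\tau .$$
The first expression vanishes outside $\Sigma$. In the second, we substitute $\omega=(\tau a,\tau)$. Up to a constant, $2^{j(d-1)}\mathrm X_jG$ is then obtained from $\varphi$ by the filter $m(2^{-j}\omega)$, where
$$m(\omega)=\hat\psi(\omega_d)|\omega_d|^{1-d}\chi(\omega'/\omega_d).$$

Write $\theta(\omega)-\theta(2\omega)=\sum_im_i(\omega)$ with $m_i$ smooth and supported in $\{\frac12\le|\omega|\le2,\ |\omega_i|\ge|\omega|/(2\sqrt d)\}$. Since $m$ has no zero on $\operatorname{supp}m_d$, the quotient $m_d/m$ is in $C_c^\infty$. Young's inequality therefore bounds the $d$th piece of $\mathrm P_j\varphi$ by $2^{j(d-1)}\|\mathrm X_jG\|_{p'}$. The other pieces are handled by permuting the coordinates.

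Finally, $\mathrm P_0\varphi(x)=\langle\varphi,\phi_x\rangle=\langle\mathrm R\varphi,\mathrm K_{\rm rad}\mathrm R\phi_x\rangle$, where $\phi_x$ is the kernel of $\mathrm P_0$ centered at $x$, multiplied by a fixed cutoff equal to $1$ on the unit ball. The quantity $\|\mathrm K_{\rm rad}\mathrm R\phi_x\|_\infty\lesssim\sup_\xi\int|\tau|^{d-1}|\hat\phi_x(\tau\xi)|d\tau$ decays rapidly in $x$. ∎

We also need bounds on the adjoint $\mathrm X_j^*h(a,b)=\int_\Sigma\psi_j(a\cdot x'+x_d-b)h(x)\,dx$.

**Lemma 4 (Single-Scale Bounds).** *With $r=\max(p,p')$, one has $\|\mathrm X_j^*h\|_r\lesssim2^{j(1/p-d/r)}\|h\|_p$. If $|h|\le1$ and $u=\mathrm X_j^*h$, then $|u|+2^{-j}|\nabla u|\lesssim1$ and*
$$\int_Q|u|^2\lesssim2^{-j(d-1)}\rho\quad\text{for every cube }Q\text{ of side }\rho\ge2^{-j}.\tag{4}$$

**Proof.** The pointwise bounds and the cases $p=1,\infty$ are immediate. The Fourier transform of $\mathrm X_j^*h$ along $b$ is $\hat\psi(2^{-j}\tau)\hat h(\tau a,\tau)$. Plancherel's theorem and $da\,d\tau=|\omega_d|^{1-d}d\omega$ give the case $p=2$. The other values of $p$ follow by interpolation.

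For (4), let $(a_0,b_0)$ be the center of $Q$. The slab $\{x\in\Sigma:|a_0\cdot x'+x_d-b_0|\le4d\rho\}$ has measure $O(\rho)$, so the $L_2$ bound handles the part of $h$ inside it. The rest contributes $O(\int_{|t|\ge\rho}|\psi_j|)=O((2^j\rho)^{-d})$ at each point of $Q$, and hence $O(2^{-jd})$ to the integral. ∎

### 3.3 Connection with Prior Works

The closest representation theorem is that of He and Tian (2026). For $1<r<\infty$, they find the sharp Sobolev order that guarantees an $L_r$ weight density for a $\mathrm{ReLU}^k$ network. Their density is a linear function of the target. Li and Wang (2026) obtain sharp Besov conditions when the weights form a measure. Theorem 2 addresses the endpoint $r=\infty$, where linear constructions reach only $q=1$ at the critical order. Related norm estimates for the Radon transform appear in Kindermann and Hubmer (2025) and Terzioglu (2026). The null space of infinite-width networks is studied by Sonoda et al. (2021).

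Bounded solutions that cannot be chosen linearly were found for the divergence equation by Bourgain and Brezis (2003), and Theorem 2 exhibits the same phenomenon for $\mathrm R^*$. The conic spectrum of a sinogram is the "bow tie" of Rattey and Lindgren (1981). It also underlies the $L_2$ stability estimate of Assylbekov and Stefanov (2020).

After our reduction, Case (a) becomes a Hardy–Littlewood–Sobolev inequality of the kind proved by Stolyarov (2022) for invariant spaces of measures that exclude point masses. We give a short direct proof, in a form that also yields Case (b). The planar endpoint requires cancellation in addition to size estimates.

Several devices below are classical. They are the Plancherel–Pólya–Nikol'skii inequality with exponent below one (Triebel, 1983), telescoping weights in the spirit of Jones (1983), a Campanato-type iteration, the Horton–Strahler doubling count, and the averaging of operators (Rudin, 1962).

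## 4 Summation over Scales

At level $j$, a conic function is essentially constant on cubes of side $2^{-j}$. Its size on such a cube can therefore be measured on any substantial set of slopes $a$. We exploit this by using different slopes at different levels.

**Proposition 5 (Summation Below Dimension $d-1$).** *Let $2\le r<\infty$ and $0\le\alpha<d-1$. Suppose that the functions $u_1,u_2,\dots$ satisfy*
$$\int_Q|u_j|^r\le2^{-jd}(2^j\rho)^\alpha\quad\text{for every cube }Q\text{ of side }\rho\ge2^{-j}.\tag{5}$$
*Then, for every $1$-conic $G$,*
$$\sum_{j\ge1}\int|u_j|\,|\Phi_j*_bG|\le C(d,r,\alpha)\|G\|_1 .$$

**Proof.** We may assume that only finitely many $u_j$ are nonzero. Let $G_j=\Phi_j*_bG$. For a dyadic cube $Q=I\times J\subset\mathbb R^{d-1}\times\mathbb R$ of level $j$ (that is, of side $2^{-j}$) and $m\in\mathbb Z^d$, we put
$$Q^m=Q+2^{-j}m,\qquad\gamma_Q=\frac1{|I|}\bigg(\int_I\Big(\int_J|G(a,b)|\,db\Big)^{1/2}da\bigg)^2 .$$

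*Local constancy.* A Schwartz function $W$ with spectrum in a ball of radius $O(2^j)$ satisfies
$$\|W\|_\infty\lesssim2^{jd}\|W\|_1\le2^{jd}\|W\|_\infty^{1/2}\int|W|^{1/2}.$$
We apply this to $W=G_j\,\phi(2^j(\cdot-z))$, where $z\in Q$ and $\phi\in\mathcal S$ is band-limited with $\phi(0)=1$. This gives
$$\sup_Q|G_j|^{1/2}\lesssim|Q|^{-1}\sum_m(1+|m|)^{-d-1}\int_{Q^m}|G_j|^{1/2}.$$
For $b\in J$, we also have $|G_j(a,b)|\lesssim2^j\sum_{k\in\mathbb Z}(1+|k|)^{-4}\int_{J+2^{-j}k}|G(a,\cdot)|$. Hence,
$$\int_Q|G_j|^{1/2}\lesssim|Q|^{1/2}\sum_k(1+|k|)^{-2}\gamma_{Q^{ke_d}}^{1/2}.$$
By the Cauchy–Schwarz inequality, there is thus a fixed summable sequence $(w_m)$ such that $|Q|\sup_Q|G_j|\le\sum_mw_m\gamma_{Q^m}$. It remains to prove that, uniformly in $m$,
$$\sum_Qv_Q\gamma_Q\lesssim\|G\|_1,\tag{6}$$
where $Q$ runs over the dyadic cubes of all levels $j\ge1$ and $v_Q$ is the mean of $|u_j|$ over $Q^{-m}$.

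*Choice of slopes.* For $Q=I\times J$ of level $j$ and $a\in I$, let
$$U_Q(a)=\sum_{k\ge0}\max\{v_{Q'}:Q'=I'\times J'\subset Q\text{ has level }j+k,\ a\in I'\}.$$
By Jensen's inequality and (5), applied to a translate of $Q$, the subcubes of level $j+k$ satisfy $\sum v_{Q'}^r\le2^{k\alpha}$. The $r$th power of the $k$th term of $U_Q$ therefore has mean at most $2^{-k(d-1-\alpha)}$ over $I$. Since $r\ge2$, it follows that $|I|^{-1}\int_I(1+U_Q)^2\lesssim1$. The Cauchy–Schwarz inequality then yields
$$\gamma_Q\lesssim\int_Q\frac{|G(a,b)|}{(1+U_Q(a))^2}\,da\,db .$$

Fix $(a,b)$, let $Q_1\supset Q_2\supset\cdots$ be the dyadic cubes that contain it, and set $S_j=\sum_{i\ge j}v_{Q_i}$. Then $S_j\le U_{Q_j}(a)$, so that
$$\sum_j\frac{v_{Q_j}}{(1+U_{Q_j}(a))^2}\le\sum_j\Big(\frac1{1+S_{j+1}}-\frac1{1+S_j}\Big)\le1 .$$
This proves (6). ∎

**Proof of Item 2 in Cases (a) and (b).** Let $G$ be $1$-conic. Choose $h_j$ with $\|h_j\|_p\le1$ and $\langle h_j,\mathrm X_jG\rangle=\|\mathrm X_jG\|_{p'}$, and put $u_j=2^{-j/p}\mathrm X_j^*h_j$. By Lemma 4, (5) holds up to a constant. The parameters are $r=\max(p,p')$ and $\alpha=0$ in Case (a), and $r=2$ and $\alpha=1$ in Case (b). Therefore,
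$$\sum_j2^{-j/p}\|\mathrm X_jG\|_{p'}=\sum_j\langle u_j,\Phi_j*_bG\rangle\lesssim\|G\|_1 .$$
Lemma 3 gives Item 2 for $q'=1$, and hence for all $q$. ∎

## 5 The Planar Endpoint

In this section, $d=2$ and $p=\infty$. Proposition 5 no longer applies, since $\alpha=1=d-1$. The difficult case is that of a conic function concentrated near curves. We show that an isolated curve must be almost straight, which produces cancellation in $\mathrm X_j$. We then count the levels at which a curve fails to be isolated.

### 5.1 Rigidity of Isolated Curves

**Lemma 6 (Rigidity).** *Let $n\ge2$ be a power of two, let $F$ be $2^jn^{-4}$-conic, and let $A:\mathbb R\to\mathbb R$ be Borel measurable. Put $v(a)=\int F(a,b)\,db$ and*
$$\beta=\iint\big|(\Phi_j*_bF)(a,b)-v(a)\Phi_j(b-A(a))\big|\,db\,da .$$
*Then $\|\mathrm X_jF\|_1\lesssim(\log n)^2\big(\beta+\|F\|_1/n\big)$.*

**Proof.** Replacing $F$ by $2^{-2j}F(2^{-j}\cdot)$ and $A$ by $2^jA(2^{-j}\cdot)$, we may take $j=0$. Let $\varepsilon=\beta+\|F\|_1/n$ and $d\mu=|v|\,da$. The spectrum of $v$ lies in $[-n^{-4},n^{-4}]$, so Bernstein's inequality gives
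$$\|v'\|_1\lesssim n^{-3}\varepsilon.\tag{7}$$
In Steps 1 and 2, $n^{-3}\le\tau\le1$. By (7), translating a function bounded by $O(1)$ through $h$ changes its $\mu$-integral by $O(\tau|h|\varepsilon)$.

*Step 1: The phases $e_\tau=e^{-\mathrm i\tau A}$ are almost band-limited.* Let $v_\tau(a)=\int F(a,b)e^{-\mathrm i\tau b}db$. Since $\hat\Phi(\tau)=1$, we have $\|v_\tau-ve_\tau\|_1\le\beta$. Since $F$ is conic, the kernel $k_\tau=\tau\Phi(\tau\cdot)$ satisfies $k_\tau*v_\tau=v_\tau$. Set $V_\tau=k_\tau*e_\tau$, so that $|V_\tau|+|V_\tau'|/\tau\lesssim1$. Because $\|k_\tau*(ve_\tau)-vV_\tau\|_1\lesssim\|v'\|_1/\tau$, we obtain
$$\int|e_\tau-V_\tau|\,d\mu\lesssim\varepsilon.\tag{8}$$

*Step 2: The second differences of $A$ are small.* Let $\delta_h^2A(a)=A(a+h)-2A(a)+A(a-h)$ and
$$E(\tau,h)=\int\big|e^{-\mathrm i\tau\delta_h^2A}-1\big|\,d\mu,\qquad E^*(\tau)=\sup_{|h|\le1/\tau}E(\tau,h).$$
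The identity $\delta_h^2A(a)=\sum_{|i|<k}(k-|i|)\,\delta_{h/k}^2A(a+ih/k)$, with $k=\lceil\tau|h|\rceil$, shows that
$$E(\tau,h)\lesssim(1+\tau|h|)^3\big(E^*(\tau)+\varepsilon\big)\quad\text{for all }h.\tag{9}$$
Let $W(a,h)=V_\tau(a+h)V_\tau(a-h)-V_\tau(a)^2$. By (8),
$$\Big|E(\tau,h)-\int|W(a,h)|\,d\mu(a)\Big|\lesssim(1+\tau|h|)\varepsilon.\tag{10}$$

The function $W(a,\cdot)$ is bounded and even, vanishes at $0$, and has its spectrum in $[-8\tau,8\tau]$. Thus, it has a double zero at the origin, and its second derivative is $k_{3\tau}''*W(a,\cdot)$. For $|h|\le1/\tau$, Taylor's formula gives
$$|W(a,h)|\lesssim(\tau h)^2\int|W(a,y)|\,\frac{\tau\,dy}{(1+\tau|y|)^5}.$$
With (9) and (10), this yields $E(\tau,h)\le C(\tau h)^2E^*(\tau)+C\varepsilon$ for $|h|\le1/\tau$.

For a positive integer $K$, we have $E(K\tau,h)\le KE(\tau,h)$. Fixing $K\ge\max(2,C^2)$, we deduce that
$$E^*(K\tau)\le K^{-1/2}E^*(\tau)+CK\varepsilon .$$
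We iterate from a frequency in $[n^{-3},Kn^{-3})$, where we use $E^*\le2\|F\|_1$. For $1/(2n)\le\tau\le1$, the result is
$$E^*(\tau)\lesssim(n^3\tau)^{-1/2}\|F\|_1+\varepsilon\lesssim\varepsilon .$$
Since $\min(1,|y|/L)\lesssim L\int_{1/(2L)}^{1/L}|e^{-\mathrm i\tau y}-1|\,d\tau$, we conclude that
$$\int\min\Big(1,\frac{|\delta_h^2A|}{\max(1,h)}\Big)d\mu\lesssim\varepsilon,\qquad0<h\le n.\tag{11}$$
In the same way, (8) and the bound on $V_\tau'$ for $\frac12\le\tau\le1$ give
$$\int\min\big(1,|A(a+h)-A(a)|\big)\,d\mu(a)\lesssim\varepsilon,\qquad|h|\le1/n.\tag{12}$$

*Step 3: Cancellation along segments.* Define $Y[\rho,A](x)=\int\rho(a)\psi(ax_1+x_2-A(a))\,da$ for $x\in\Sigma$. Since $\psi*\Phi=\psi$, we have $\|\mathrm X_0F-Y[v,A]\|_1\lesssim\beta$. Moreover,
$$\|Y[\rho,A]\|_1\lesssim\|\rho\|_1,\qquad\|Y[\rho,A]-Y[\rho,\tilde A]\|_1\lesssim\int|\rho|\min(1,|A-\tilde A|)\,da.\tag{13}$$

Suppose that $\rho$ vanishes outside an interval of length at most $n$ on which $\rho$ and $\tilde A$ are affine, and let $\lambda$ be the slope of $\tilde A$. The function $\psi$ has a Schwartz primitive. An integration by parts, combined with the trivial bound, shows that the $L_1(dx_2)$ norm of $Y[\rho,\tilde A]$ is $O(\|\rho\|_\infty\min(n,|x_1-\lambda|^{-1}))$. Hence,
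$$\|Y[\rho,\tilde A]\|_1\lesssim\|\rho\|_\infty\log n.\tag{14}$$
The same holds with $\psi'$ in place of $\psi$.

*Step 4: Approximation by polygons.* Let $\vartheta$ be uniformly distributed in $[0,n)$. For each power of two $h\in[1/n,n]$, let $A_h$ be the piecewise-linear interpolant of $A$ on $\vartheta+h\mathbb Z$. Let $\bar v$ equal $v(\vartheta+nk)$ on $\vartheta+n[k,k+1)$. On each such interval $I$, we have $|v-\bar v|\le\int_I|v'|$. We expand
$$Y[v,A]=\big(Y[v,A]-Y[v,A_{1/n}]\big)+Y[v-\bar v,A_{1/n}]+Y[\bar v,A_n]+\sum_{h<n}\big(Y[\bar v,A_h]-Y[\bar v,A_{2h}]\big).$$

The value $A_{1/n}(a)$ lies between the values of $A$ at the two adjacent grid points, whose distances to $a$ are uniform in $[0,1/n]$. By (12) and (13), the first term thus has expected norm $O(\varepsilon)$. The second has norm $O(\varepsilon)$ by (7). By (14), the third has norm $O(n^{-1}\|\bar v\|_1\log n)=O(\varepsilon\log n)$.

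For the sum, let $y\in\vartheta+h+2h\mathbb Z$. On $(y-h,y+h)$, the weight $\bar v$ is constant and $A_h-A_{2h}$ is a tent of height $|\delta_h^2A(y)|/2$. By (13), this interval contributes $O\big(h|\bar v(y)|\min(1,|\delta_h^2A(y)|)\big)$. We may also differentiate $Y$ along the path $A_{2h}+\kappa(A_h-A_{2h})$, $0\le\kappa\le1$, and apply (14) with $\psi'$ on both halves of the interval. This gives the bound $O\big(|\bar v(y)||\delta_h^2A(y)|\log n\big)$. Taking the better of the two, we get
$$\|Y[\bar v,A_h]-Y[\bar v,A_{2h}]\|_1\lesssim\log n\sum_yh|\bar v(y)|\min\Big(1,\frac{|\delta_h^2A(y)|}{\max(1,h)}\Big).$$
Replacing $\bar v$ by $v$ changes the sum over $y$ by at most $n\|v'\|_1\lesssim\varepsilon$. By (11), its expectation is then $O(\varepsilon)$. There are $O(\log n)$ values of $h$, which completes the proof. ∎

### 5.2 Counting the Branchings

**Proposition 7 (Planar Summation).** *If $G$ is $1$-conic and $\Lambda$ is a set of at most $n$ positive integers, with $n\ge2$, then*
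$$\sum_{j\in\Lambda}\|\mathrm X_jG\|_1\lesssim(\log n)^4\|G\|_1 .$$

**Proof.** We may take $n\ge4$ to be a power of two. The $O(\log n)$ levels with $2^j<n^5$ are bounded trivially. The others split into $O(\log n)$ classes within which distinct levels satisfy $2^{|i-j|}\ge n^8$. It suffices to prove the bound $(\log n)^3\|G\|_1$ when $\Lambda$ is one such class. Write $\|\mathrm X_jG\|_1=\langle u_j,G\rangle$ with $u_j=\mathrm X_j^*h_j$ and $|h_j|\le1$. Set $\ell_j=2^{-j}$ and $H_j=n^6\ell_j$.

*Localization.* Let $\phi\in\mathcal S(\mathbb R^2)$ have its spectrum in the unit disk, with $\hat\phi(0)=1$. By Poisson summation, its integer translates sum to $1$. A *node of level $j$* is a point $c=(a_c,b_c)\in n^5\ell_j\mathbb Z^2$, labeled with $j\in\Lambda$. Put $\phi_c=\phi((\cdot-c)/(n^5\ell_j))$, and let $Q_c$ be the closed square with center $c$ and half-side $H_j$. Summing over the nodes of one level, we have
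$$\sum_c\phi_c=1,\qquad\sum_c|\phi_c|\lesssim1,\qquad\sum_c|\phi_c|1_{\mathbb R^2\setminus Q_c}\lesssim1/n.\tag{15}$$
The function $F_c=\phi_cG$ is $2^jn^{-4}$-conic, because $1+2^{j+1}n^{-5}\le2^jn^{-4}$.

Call $c$ *active* if $\sup_{Q_c}|u_j|>1/n$. By (15), the inactive nodes contribute $O(\|G\|_1/n)$ to $\langle u_j,G\rangle$. For an active node, the gradient bound in Lemma 4 gives $\int_{2Q_c}|u_j|^2\gtrsim n^{-4}\ell_j^2$. The doubled squares $2Q_c$ overlap $O(n^2)$ times. By (4), any square of side $\rho\ge H_j$ therefore contains
$$O(n^6\rho/\ell_j)\ \text{ active nodes of level }j.\tag{16}$$

*Choice of curves.* Let $N_j(a,b)$ be the number of active nodes $c'$, of any level $j'>j$, such that
$$|a-a_{c'}|\le H_{j'}\quad\text{and}\quad|b-b_{c'}|\le\ell_j/n .$$
Let $c$ be active of level $j$. For $|a-a_c|\le H_j$, let $A_c(a)$ maximize $N_j(a,\cdot)$ over $[b_c-H_j,b_c+H_j]$. Elsewhere, put $A_c(a)=b_c$. Only the finitely many nodes in $2Q_c$ are involved, so $A_c$ can be taken to be a step function.

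Each node of level $j'$ is counted on a set of slopes of measure at most $2H_{j'}$, and there are at most $n$ levels. By (16),
$$\int_{|a-a_c|\le H_j}N_j(a,A_c(a))\,da\lesssim n^{13}H_j=n^{19}\ell_j .$$
Hence, the set $Z_c$ of slopes in this interval with $N_j(a,A_c(a))>n^{20}$ has measure $O(\ell_j/n)$. Define
$$D_c=\{(a,b)\in Q_c:a\notin Z_c,\ |b-A_c(a)|>2\ell_j/n\},$$
and let $D^j$ be the union of the $D_c$ over the active nodes of level $j$.

*Application of rigidity.* Let $\beta_c$ be the quantity $\beta$ of Lemma 6 for $(F_c,A_c)$. For $a\notin Z_c$, we bound its inner integral by a constant times
$$\int|F_c(a,b)|\min\big(1,2^j|b-A_c(a)|\big)\,db .$$
For $a\in Z_c$, we use that $\int F_c\,db=\int\Phi_j*_bF_c\,db$ and bound it by a constant times $\|(\Phi_j*_bF_c)(a,\cdot)\|_1$. This norm is $O(2^j\|F_c\|_1)$, because $\Phi_j*_bF_c$ has bandwidth $O(2^j)$ in $a$. Therefore,
$$\beta_c\lesssim\frac{\|F_c\|_1}n+\int_{\mathbb R^2\setminus Q_c}|F_c|+\int_{D_c}|F_c| .$$
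Since $|\langle u_j,F_c\rangle|\le\|\mathrm X_jF_c\|_1$, Lemma 6 and (15) give
$$\|\mathrm X_jG\|_1\lesssim(\log n)^2\Big(\frac{\|G\|_1}n+\int_{D^j}|G|\Big).\tag{17}$$

*Overlap.* Suppose that $(a,b)\in D_c$, with $c$ of level $j$. Then
$$N_j(a,b)\le N_j(a,A_c(a))\le n^{20}.$$
These two numbers count disjoint sets of nodes, because $|b-A_c(a)|>2\ell_j/n$. If $i\in\Lambda$ and $i<j$, then $\ell_i/n\ge4H_j$. Both sets, as well as $c$ itself, are thus counted by $N_i(a,b)$. This shows that
$$N_i(a,b)\ge2N_j(a,b)+1 .$$
If a point belongs to $k$ of the sets $D^j$, it follows that $2^{k-1}-1\le n^{20}$. Thus $k\lesssim\log n$, and we conclude by summing (17) over $j\in\Lambda$. ∎

**Proof of Item 2 in Case (c).** By Lemma 3 and Proposition 7, the $n$th largest of the numbers $2^{-j}\|\mathrm P_j\varphi\|_1$ is $O\big(n^{-1}\log^4(n+1)\,\|\mathrm R\varphi\|_1\big)$. This sequence is in $\ell_{q'}$ for every $q'>1$. ∎

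## 6 Linear Formulas and Obstructions

### 6.1 The Reach of Linear Formulas

We first record what the classical inversion formula provides.

**Proposition 8 (Linear Representers).** *If $s>s_p$, or if $s=s_p$ and $q=1$, there is a bounded linear map $\mathrm L:B^s_{p,q}\to L_\infty$ with $\mathrm R^*\mathrm Lf=f$ on $\Omega$.*

**Proof.** In both cases, $B^s_{p,q}\subset B^{s_p}_{p,1}$. Let $\zeta\in C_c^\infty$ equal $1$ on $\Omega$. By the inequalities of Hölder and Bernstein, the profile $\phi=\mathrm R(\zeta\mathrm P_jf)(\cdot,\xi)$ satisfies $\|\phi^{(k)}\|_p\lesssim2^{jk}\|\mathrm P_jf\|_p$ for $k\le d+1$. The Gagliardo–Nirenberg inequality gives $\|\phi^{(k)}\|_\infty\lesssim2^{j(k+1/p)}\|\mathrm P_jf\|_p$ for $k\le d$. Decomposing the filter dyadically, we get
$$\|\mathrm K_{\rm rad}\phi\|_\infty\lesssim\sum_{l\in\mathbb Z}2^{l(d-1)}\min\big(\|\phi\|_\infty,2^{-ld}\|\phi^{(d)}\|_\infty\big)\lesssim2^{js_p}\|\mathrm P_jf\|_p .$$
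We may therefore take $\mathrm Lf=\sum_j\mathrm K_{\rm rad}\mathrm R(\zeta\mathrm P_jf)$. ∎

**Proposition 9 (Necessary Conditions).** *Item 1 of Theorem 2 fails if $s<s_p$, or if $s=s_p$, $p=1$, and $q>1$. If $s=s_p$ and $q>1$, there is no map $\mathrm L$ as in Proposition 8.*

**Proof.** Let $\phi\in\mathcal S$ have its spectrum in an annulus, with $\phi(0)=1$. The function $\sum_{j\ge1}j^{-1}\phi(2^jx)$ belongs to $B^d_{1,q}$ for $q>1$ and tends to infinity at the origin. Since $\mathrm R^*g$ is bounded, this settles the assertion on $p=1$.

For the others, let $\varphi_0=\partial_d^d\phi_0$ with $0\ne\phi_0\in C_c^\infty((-1,1)^d)$. Integration by parts gives $a_i^d\,\mathrm T\varphi_0=\mathrm T(\partial_i^d\phi_0)$ for $i<d$. Hence, $\|\mathrm T\varphi_0(a,\cdot)\|_1\lesssim\langle a\rangle^{-d}$ and $\mathrm T\varphi_0\in L_1(\mathbb R^d)$. Choose $f_0$ with $\hat f_0\in C_c^\infty(\{\omega_d\ne0\})$ and $\langle f_0,\varphi_0\rangle=1$.

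For $j\ge1$ and $z=(a,b)$ in a small ball $U$ around the origin, let $S_{j,z}x=(x',2^j(a\cdot x'+x_d-b))$ and
$$\varphi_{j,z}=2^{jd}\varphi_0\circ S_{j,z}\in C_c^\infty(\Omega),\qquad f_{j,z}=2^{-j(d-1)}f_0\circ S_{j,z}.$$
Then
$$\langle f_{j,z},\varphi_{j,z}\rangle=1,\qquad\mathrm T\varphi_{j,z}=2^{jd}(\mathrm T\varphi_0)(2^j(\cdot-z)),\qquad\|f_{j,z}\|_p=2^{-js_p}\|f_0\|_p,$$
and the spectrum of $f_{j,z}$ lies where $|\omega|\asymp2^j$. By (1) and (3), Item 2 implies $1\lesssim2^{j(s-s_p)}$ for all $j$. Thus $s\ge s_p$.

Now let $s=s_p$ and suppose that $\mathrm L$ exists. Let $\tilde{\mathrm L}$ be its composition with the map $g\mapsto\tilde g$ in (3). For arbitrary signs and arbitrary $z_1,\dots,z_n\in U$, we have $\|\sum_{j\le n}\pm f_{j,z_j}\|_{B^s_{p,q}}\lesssim n^{1/q}$. Take a countable dense set $U_0\subset U$ and put $g_j=\sup_{z\in U_0}|\tilde{\mathrm L}f_{j,z}|$. It follows that, almost everywhere,
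$$g_j\lesssim1\qquad\text{and}\qquad\sum_{j\le n}g_j\lesssim n^{1/q}.$$

On the other hand, $1\le\int g_j|\mathrm T\varphi_{j,z}|$ for $z\in U_0$, and by continuity for all $z\in U$. As $j\to\infty$, the functions $\int_U|\mathrm T\varphi_{j,z}|\,dz$ converge in $L_1$ to $\|\mathrm T\varphi_0\|_1\,1_U$. Hence,
$$|U|\le\|\mathrm T\varphi_0\|_1\int_Ug_j+o(1).$$
Summing over $j\le n$ and letting $n\to\infty$ forces $q=1$. ∎

### 6.2 The Zygmund Class in the Plane

**Proposition 10 (Planar Obstruction).** *If $d=2$, Item 2 of Theorem 2 fails for $B^1_{\infty,\infty}$.*

**Proof.** Suppose that it holds. Let $\mathcal G$ be the space of real functions $G$ with $\hat G\in C_c^\infty(\{|\eta|<|\tau|\})$.

*Step 1.* We claim that
$$\sum_{j\ge1}\|\mathrm X_jG\|_1\lesssim\|G\|_1,\qquad G\in\mathcal G.\tag{18}$$
The function $\varphi(x)=(2\pi)^{-2}\int|\tau|\hat G(-\tau x_1,\tau)e^{\mathrm i\tau x_2}d\tau$ is in $\mathcal S$, vanishes for $|x_1|\ge1$, and satisfies $\mathrm T\varphi=G$ by (2). Take finitely many $h_j\in C_c^\infty(\mathbb R^2)$ with $|h_j|\le1$. Let $f_j$ be obtained from $h_j$ by the filter $2\pi\hat\psi(2^{-j}\omega_2)/|\omega_2|$, so that $\langle f_j,\varphi\rangle=\langle h_j,\mathrm X_jG\rangle$. We rescale as
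$$f_j^\lambda=\lambda^{-1}f_j(x_1,\lambda x_2),\qquad\varphi^\lambda=\lambda^2\varphi(x_1,\lambda x_2).$$
This preserves the pairings, and $\|\mathrm R\varphi^\lambda\|_1\le2\|\mathrm T\varphi^\lambda\|_1=2\|G\|_1$.

Once $\lambda$ is large in terms of the $h_j$, we have $\|f_j^\lambda\|_\infty\lesssim(2^j\lambda)^{-1}$ and $\|\nabla^2f_j^\lambda\|_\infty\lesssim2^j\lambda$, with constants independent of the $h_j$. Hence, $2^l\|\mathrm P_lf_j^\lambda\|_\infty\lesssim\min(2^{l-j}/\lambda,\,2^{j-l}\lambda)$, so that $\|\sum_jf_j^\lambda\|_{B^1_{\infty,\infty}}\lesssim1$. A smooth cutoff of $\varphi^\lambda$ to $|x_2|\le2$ belongs to $C_c^\infty(\Omega)$ and differs from $\varphi^\lambda$ by $o(1)$ in $L_1$. Applying Item 2 and letting $\lambda\to\infty$, we get $\sum_j\langle h_j,\mathrm X_jG\rangle\lesssim\|G\|_1$. This proves (18).

*Step 2.* Let $(b_j)$ be dense in $\mathbb R$, and let $0\le\kappa\le1$ be in $C_c^\infty((\frac12,1))$ with $\kappa(\frac23)>0$. For $h_j(x)=\kappa(x_1)\cos(2^j(x_2-b_j)/x_1)$, we find that
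$$u_j(a,b)=\mathrm X_j^*h_j(a,b)=\int\kappa(y)\cos\Big(2^j\Big(\frac{b-b_j}y-a\Big)\Big)dy .$$
The spectrum of $u_j$ lies in $\{|\eta|=2^j,\ |\tau|\le2|\eta|\}$. By (18) and the Hahn–Banach theorem, there is a real $g\in L_\infty(\mathbb R^2)$ such that
$$\langle g,G\rangle=\sum_j\langle u_j,G\rangle,\qquad G\in\mathcal G.\tag{19}$$
Let $M=\operatorname{ess\,sup}g$. We shall construct a probability density against which the mean of $g$ exceeds $M$.

Choose an even $w\in\mathcal S(\mathbb R)$ with $w\ge0$, $\hat w\ge0$, $\int w=1$, and spectrum in $[-\frac14,\frac14]$. Put
$$c=\tfrac12\int\kappa(y)\,\hat w\big(\tfrac1y-\tfrac32\big)\,dy>0 .$$
By Lebesgue's differentiation theorem, there is a translated and dilated copy $\chi$ of $w$, with integral $1$, such that $\bar g(b)=\int g(a,b)\chi(a)\,da$ exceeds $M-c/2$ on a set of positive measure.

Let $[-\nu,\nu]$ contain the spectrum of $\chi$. If $\hat\phi\in C_c^\infty(\{|\tau|>2\nu\})$, then (19) gives $\langle g,\chi\otimes\phi\rangle=0$. Thus $\bar g$ is bounded and band-limited, and we may take it to be uniformly continuous. In particular, $\bar g(b_j)>M-c/2$ for infinitely many $j$. For these $j$, let
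$$\pi_j(a,b)=\chi(a)\,2^jw(2^j(b-b_j)),\qquad G_j=\pi_j\cos\big(2^j(\tfrac32(b-b_j)-a)\big).$$

When $j$ is large, $G_j$ belongs to $\mathcal G$, has integral zero, and is orthogonal to every $u_i$ with $i\ne j$. The product formula for cosines gives $\langle u_j,G_j\rangle=c$. Since $\pi_j+G_j$ is a probability density,
$$M\ge\langle g,\pi_j+G_j\rangle=\bar g(b_j)+c+o(1)\ge M+c/2+o(1),$$
which is a contradiction. ∎

This completes the proof of Theorem 2.

## 7 ReLU Networks with Bounded Weights

### 7.1 Representation and Stability

**Corollary 11 (Bounded Weight Densities).** *Let $\Omega$ be the open unit ball. The triple $(s,p,q)$ is admissible if and only if every $f\in B^{s+2}_{p,q}$ can be written as*
$$f(x)=b_0+b_1\cdot x+\int_{\mathbb S^{d-1}}\int_{-1}^1(\xi\cdot x-t)_+\,g(t,\xi)\,dt\,d\xi,\qquad x\in\Omega,\tag{20}$$
*with $g\in L_\infty$. One can then take $|b_0|+|b_1|+\|g\|_\infty\lesssim\|f\|_{B^{s+2}_{p,q}}$. If $s=s_p$ and $q>1$, no bounded linear map $f\mapsto g$ achieves (20).*

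**Proof.** Suppose that the triple is admissible and that $f$ has unit norm. Theorem 2 gives $g_1$ with $\|g_1\|_\infty\lesssim1$ and $\Delta f=\mathrm R^*g_1$ on $2\Omega$. Put $\Gamma_1(t,\xi)=\int_{-2}^2(t-y)_+g_1(y,\xi)\,dy$. Then $f-\mathrm R^*\Gamma_1$ is harmonic on $2\Omega$. It is $O(1)$ there, since $s+2>d/p$.

Multiplying it by a cutoff in $C_c^\infty(2\Omega)$ that equals $1$ on $\Omega$, we obtain a test function $f_2$ each of whose derivatives is $O(1)$. On $\Omega$, we now have $f=\mathrm R^*\Gamma$ with $\Gamma=\Gamma_1+\mathrm K_{\rm rad}\mathrm Rf_2$. The functions $\Gamma$, $\partial_t\Gamma$, and $\partial_t^2\Gamma$ are $O(1)$ for $|t|\le1$. Taylor's formula at $t=-1$ yields (20) with $g=\partial_t^2\Gamma$.

Conversely, (20) implies $\Delta f=\mathrm R^*g$ on $\Omega$. There is a bounded linear map $h\mapsto f$ from $B^s_{p,q}$ to $B^{s+2}_{p,q}$ with $\Delta f=h$ on $\Omega$: one applies $\Delta^{-1}$ to $h-\mathrm P_0h$, and the Newton potential with cutoffs on both sides to $\mathrm P_0h$. The remaining assertions therefore follow from Theorem 2. ∎

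In particular, every function in $H^{d+3/2}$ is a ReLU network with a bounded weight density on the ball, and the order cannot be lowered. For $d\ge3$, the same is true of the Zygmund class $B^{d+1}_{\infty,\infty}$. The order $d+1$ is the limit as $r\to\infty$ of the orders found by He and Tian (2026). In the plane, the statement for the Zygmund class is false.

For probability measures $\mu,\nu$, the sliced Wasserstein distance is, up to normalization,
$$\mathrm{SW}_1(\mu,\nu)=\int_{\mathbb S^{d-1}}\int_{\mathbb R}\big|(\mu-\nu)\{x:\xi\cdot x>t\}\big|\,dt\,d\xi .$$

**Corollary 12 (Sliced Wasserstein Distance).** *If $(s,p,q)$ is admissible and $\mu,\nu$ are probability measures on the open unit ball, then*
$$\|\mu-\nu\|_{B^{-s-1}_{p',q'}}\lesssim\mathrm{SW}_1(\mu,\nu).$$
*This applies to the norm of $H^{-d-1/2}$ and, if $d\ge3$, to that of $B^{-d}_{1,1}$.*

**Proof.** Let $f\in\mathcal S$ with $\|f\|_{B^{s+1}_{p,q}}\le1$. As above, $f=\Delta F$ on the ball with $\|F\|_{B^{s+3}_{p,q}}\lesssim1$. We apply (20) to each $\partial_iF$, with density $g_i$, and take the divergence. On the ball, this gives
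$$f(x)=\text{const}+\int_{\mathbb S^{d-1}}\int_{-1}^11_{\{\xi\cdot x>t\}}\sum_i\xi_i\,g_i(t,\xi)\,dt\,d\xi .$$
Both sides are continuous, so we may integrate against $\mu-\nu$. We obtain $|\langle f,\mu-\nu\rangle|\lesssim\mathrm{SW}_1(\mu,\nu)$ and conclude by (1). ∎

### 7.2 Discussion

Carlier et al. (2025) proved the sharp comparison $\mathrm W_1\lesssim\mathrm{SW}_1^{1/d}$ on a ball. It can be recovered by mollification from the triple $(d-1,\infty,1)$, which lies in the linear range and controls one frequency band at a time. The triples with $q=\infty$ in Corollary 12 control the sum over all bands by the same quantity.

The comparison with the linear range also answers our opening question. At an admissible critical triple with $q>1$, no linear formula is bounded. Every function in the space nevertheless has a bounded representer, and any unbounded one is corrected by an element of the null space on $\Omega$.

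Two matters remain open. Our representers come from the Hahn–Banach theorem, and we give no algorithm that computes them. Also, the Lipschitz class in the plane is contained in $B^1_{\infty,\infty}$ but in no $B^1_{\infty,q}$ with $q<\infty$, so Theorem 2 does not decide its case.

## References

Y. Assylbekov and P. Stefanov. Sharp stability estimate for the geodesic ray transform. *Inverse Problems*, 36, 2020.

F. Bach. Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research*, 18:1–53, 2017.

H. Bahouri, J.-Y. Chemin, and R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, 2011.

J. Bourgain and H. Brezis. On the equation div Y = f and application to control of phases. *Journal of the American Mathematical Society*, 16:393–426, 2003.

G. Carlier, A. Figalli, Q. Mérigot, and Y. Wang. Sharp comparisons between sliced and standard 1-Wasserstein distances. Preprint, 2025.

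J. He and Z. Tian. Sharp Sobolev sandwich and approximation rates of Radon-domain $L^p$ ridge integral spaces for ReLU$^k$ networks. arXiv:2606.24795, 2026.

S. Helgason. *Integral Geometry and Radon Transforms*. Springer, 2011.

P. W. Jones. $L^\infty$ estimates for the $\bar\partial$ problem in a half-plane. *Acta Mathematica*, 150:137–152, 1983.

S. Kindermann and S. Hubmer. Norms in sinogram space and stability estimates for the Radon transform. *Inverse Problems*, 41, 2025.

Y. Li and Y. Wang. Sharp embeddings between quasi-Banach Besov spaces and shallow ReLU variation spaces. arXiv:2609.00680, 2026.

G. Ongie, R. Willett, D. Soudry, and N. Srebro. A function space view of bounded norm infinite width ReLU nets: The multivariate case. *International Conference on Learning Representations*, 2020.

R. Parhi and R. D. Nowak. Banach space representer theorems for neural networks and ridge splines. *Journal of Machine Learning Research*, 22(43):1–40, 2021.

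A. Rahimi and B. Recht. Uniform approximation of functions with random bases. *Allerton Conference on Communication, Control, and Computing*, 2008.

P. A. Rattey and A. G. Lindgren. Sampling the 2-D Radon transform. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 29:994–1002, 1981.

W. Rudin. Projections on invariant subspaces. *Proceedings of the American Mathematical Society*, 13:429–432, 1962.

S. Sonoda, I. Ishikawa, and M. Ikeda. Ghosts in neural networks: Existence, structure and role of infinite-dimensional null space. arXiv:2106.04770, 2021.

D. M. Stolyarov. Hardy–Littlewood–Sobolev inequality for $p=1$. *Sbornik: Mathematics*, 213(6), 2022.

F. Terzioglu. Mapping estimates for the $k$-plane transform in Sobolev, Besov, and Triebel–Lizorkin spaces. arXiv:2604.15458, 2026.

H. Triebel. *Theory of Function Spaces*. Birkhäuser, 1983.

M. Unser. Ridges, neural networks, and the Radon transform. arXiv:2203.02543, 2022.
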